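# Sharp Measurement Thresholds of Optimal Thresholding Algorithms for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal $k$-thresholding (OT) and optimal $k$-thresholding pursuit (OTP) keep the $k$ entries of a gradient step that fit the measurements best. Their known guarantees need order $k\log(n/k)$ measurements, as do those for hard thresholding. We determine how many Gaussian measurements they actually need when $n/k\to\infty$. For a fixed signal whose nonzero entries are, for instance, Gaussian or equal in size, both algorithms have a sharp transition at
$$m=\frac{2k\log(n/k)}{\log\log(n/k)}.$$
Above it they converge linearly to the signal, and below it every iterate misses almost the whole support. For noisy measurements of signals with entries of equal size, they attain the information-theoretic limit at every signal-to-noise ratio from a constant up to $\log(n/k)$. A penalized variant recovers every sparse signal above the same threshold. In contrast, the convex relaxations ROT$\omega$ and ROTP$\omega$ cannot be guaranteed to succeed below $2k\log(n/k)$ measurements, and this constant is sharp. Residual-based thresholding therefore gains an unbounded factor over hard thresholding, and its convex relaxation loses that factor.

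## 1. Introduction

A basic task in compressed sensing is to recover a $k$-sparse signal $x\in\mathbb R^n$ from $m<n$ measurements $y=Ax+\nu$, where $\nu$ is an error. The natural model is
$$\min_z\{\|y-Az\|^2:\ \|z\|_0\le k\}.\tag{1}$$

Thresholding algorithms approach (1) by alternating a gradient step with a selection of $k$ entries. Iterative hard thresholding (IHT) [4] and hard thresholding pursuit [8] select the largest entries. Zhao [17] observed that this rule ignores the objective and can make the residual oscillate. He proposed to select the entries with the smallest residual instead, which gives OT and OTP. Since this selection is a binary quadratic program, he also introduced convex relaxations. Zhao and Luo [18] developed these into ROT$\omega$ and ROTP$\omega$.

The premise of this work is that selection by residual is intrinsically stronger than selection by magnitude. The available theory does not decide whether this is so. It rests on the restricted isometry property (RIP) and its constants $\delta_k$. Zhao and Luo proved convergence of OT and OTP when $\delta_k\le0.2275$ for even $k$, and of the relaxations under bounds on $\delta_{3k}$. Later variants are analyzed in the same terms [12, 19]. Xu and Zhang [16] showed that $Ck\log(n/k)$ sub-Gaussian measurements suffice for the relaxations with $\omega=1$. RIP conditions of this kind force $m\ge ck\log(n/k)$ [9, Chapter 10], and IHT already succeeds at that order. To our knowledge, neither a guarantee below this order nor a sharp measurement threshold was known for any optimal thresholding algorithm.

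This paper provides both for Gaussian matrices and a fixed signal. Write $L=\log(n/k)$. The first contribution is an exact criterion for OT and OTP. For noiseless measurements of a sufficiently spread signal, they succeed or fail according to whether
$$\frac km\quad\text{is smaller or larger than}\quad\Big(\frac kn\Big)^{2k/m}$$
by a constant factor (Theorem 3.6). The transition is thus at $m\sim2kL/\log L$. Both directions cover all iterations and all ways of breaking ties. At a fixed noise level, one iteration solves (1) within a factor $1+o(1)$ for every sparse signal (Theorem 3.8). A penalty on the support size removes the assumption that the signal is spread (Theorem 3.11).

The second contribution is the threshold $2kL$ for guaranteed recovery by ROT$\omega$ and ROTP$\omega$, for every fixed $\omega$ (Theorems 4.1 and 4.2).

Our estimates for the residual of a fixed support follow the first-moment analyses of Wainwright [15], Gamarnik and Zadik [10], and Reeves, Xu and Zadik [13]. The absence of good supports with intermediate overlap is the overlap gap phenomenon of [10]. Two further ingredients are needed to follow the iterations. First, OT cannot choose its coefficients, yet it fits the data on wrong supports essentially as well as least squares does (Lemma 3.5). Second, supports that fit this well have column submatrices of small norm, even when the RIP fails (Lemma 3.2). This makes OT monotone.

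Section 2 specifies the algorithms and the random model. Section 3 treats OT and OTP, and Section 4 treats the relaxations. Section 5 compares the results with other methods, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{Id}$ for the identity, and $\otimes$ for the entrywise product. The columns of $A$ are $a_i$. For an index set $T$, its complement is $\overline T$, its column submatrix is $A_T$, and $z_T$ is $z$ with the entries outside $T$ set to zero. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Optimal thresholding algorithms and the Gaussian model

At an iterate $x^p$, put $r^p=y-Ax^p$ and $u^p=x^p+A^Tr^p$.

**OT and OTP** [17].

- S1. Choose $T^{p+1}$ minimizing $\|y-Au^p_T\|$ over all sets with $|T|=k$.
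- S2. OT sets $x^{p+1}=u^p_{T^{p+1}}$. OTP takes the least-squares solution on the support of this vector.

**ROT$\omega$ and ROTP$\omega$** [18]. Let $\mathcal P=\{w\in[0,1]^n:\sum_iw_i=k\}$, the convex hull of the indicators of sets of size $k$.

- S1. Set $\vartheta^0=u^p$. For $l=1,\dots,\omega$, choose $w^{(l)}\in\mathcal P$ minimizing $\|y-A(\vartheta^{l-1}\otimes w)\|$, and set $\vartheta^l=\vartheta^{l-1}\otimes w^{(l)}$. Each such step is a *compression*.
- S2. Let $x^\#=\mathcal H_k(\vartheta^\omega)$. ROT$\omega$ sets $x^{p+1}=x^\#$. ROTP$\omega$ takes the least-squares solution on $\operatorname{supp}(x^\#)$.

A *run* is any sequence generated from $x^0=0$, with any choices among minimizers and ties. The following assumption holds throughout.

**Assumption 2.1.** *The entries of $A$ are independent $N(0,1/m)$ variables. The vectors $x$ and $\nu$ are deterministic, and $S$ is a set of $k$ indices containing $\operatorname{supp}(x)$. As $n\to\infty$,*
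$$L=\log(n/k)\to\infty,\qquad k\ge L,\qquad m\ge kL^{3/4}.$$

The last bound lies far below all the thresholds in this paper. Random $x$ and $\nu$ independent of $A$ are covered by conditioning. The algorithms are homogeneous in $y$, so we normalize $\|x\|=1$, except in Theorem 3.11. Define
$$\sigma=\|\nu\|,\qquad d=\frac km\le L^{-3/4},\qquad \rho=e^{-dL}=\Big(\frac kn\Big)^{k/m},\qquad \gamma=d\log\frac1d+d^2L\to0 .$$

"With high probability" (w.h.p.) means with probability tending to one, and $O_P$ denotes boundedness in probability. Every $o(1)$ is bounded by a deterministic null sequence that does not depend on the iteration, the run, or the index sets involved. Inequalities are asserted for large $n$.

**Definition 2.2.** *The signal is* flat *if $|x_i|=k^{-1/2}$ on $S$. For a fixed $q\ge1$, it is* $q$-spread *if*
$$q^{-1}(|I|/k)^q\le\|x_I\|^2\le q\,(|I|/k)^{1/q}\qquad\text{for all }I\subseteq S.$$

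Flat signals are $1$-spread. Signals with independent standard normal entries on $S$, as in the experiments of [18], are w.h.p. $1000$-spread after normalization. The upper bound follows from Cauchy–Schwarz and the law of large numbers for fourth powers. For the lower bound, the probability that $i$ of the unnormalized entries have magnitude below $(i/k)^2/10$ is at most $(ei/(10k))^i$. These probabilities sum to $o(1)$, which gives $\|x_I\|^2\ge(|I|/k)^5/1000$.

## 3. Sharp thresholds for OT and OTP

### 3.1 Preliminary estimates

Although $A$ need not satisfy the RIP, it is nearly isometric on supports close to $S$. Let $\hat\nu$ be a deterministic unit vector with $\nu=\sigma\hat\nu$.

**Lemma 3.1.** *For an absolute constant $C_0$, put*
$$\Delta_j=C_0\Big(\sqrt{\tfrac{k+jL}{m}}+\tfrac{k+jL}{m}\Big).$$
*W.h.p., for all $j$ and all $J\subseteq\overline S$ with $|J|\le j$, the matrix $M=[\hat\nu,A_{S\cup J}]$ satisfies $\|M^TM-\mathrm{Id}\|\le\Delta_j$. Consequently, for every $z$ supported in $S\cup J$,*
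$$(1-\Delta_j)(\sigma^2+\|z-x\|^2)\le\|y-Az\|^2\le(1+\Delta_j)(\sigma^2+\|z-x\|^2),\tag{2}$$
$$\|(z+A^T(y-Az)-x)_{S\cup J}\|^2\le\Delta_j^2(\sigma^2+\|z-x\|^2).\tag{3}$$

*Proof.* Let $G$ be an $m\times N$ matrix with independent $N(0,1/m)$ entries. By [6],
$$\mathbb P\Big(\sup_{\|z\|=1}\big|\|Gz\|-1\big|>\sqrt{N/m}+t\Big)\le2e^{-mt^2/2}.\tag{4}$$
By rotation invariance we may take $\hat\nu=a_0/\|a_0\|$, where $a_0$ is an additional independent column. W.h.p. $\|\hat\nu-a_0\|\le\sqrt d$. Apply (4) to $[a_0,A_{S\cup J}]$ with $|J|=j$ and $mt^2/2=jL+2k+j$. Since
$$\binom nj\le e^{jL}(ek/j)^j\le e^{jL+k},\tag{5}$$
the total failure probability is $O(e^{-k})$. Finally, $y-Az$ is $M$ applied to the vector $(\sigma,x-z)$. This gives (2) and (3). $\square$

For $|T|=k$, define
$$\beta(T)=\frac{|T\setminus S|}k,\qquad \mathcal R(T)=\operatorname{dist}(y,\operatorname{range}A_T)^2,\qquad F(T)=\rho^{2\beta(T)}\big(\sigma^2+\|x_{S\setminus T}\|^2\big).$$

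**Lemma 3.2.** *Put $\theta_j=\rho^{j/k}e^{-6\gamma}$. The following hold w.h.p.*

*(i) Every $T$ with $|T|=k$ satisfies $\mathcal R(T)\ge(1-o(1))F(T)$.*

*(ii) If also $\|A_T\|^2>2$, then $\mathcal R(T)\ge1.1\,F(T)$.*

*(iii) Let $V$ be the span of $\nu$ and the columns of $A_S$. For all $v\in V$ and $J\subseteq\overline S$ with $|J|=j\le k$, we have $\operatorname{dist}(v,\operatorname{range}A_J)\ge\theta_j\|v\|$.*

*Proof.* Let $v$ be a fixed unit vector and $E$ a uniformly random subspace of dimension at most $k$. Then
$$\mathbb P(\operatorname{dist}(v,E)\le s)\le s^{m-k}(e/d)^{k/2}\qquad(s>0).\tag{6}$$
Indeed, enlarge $E$ to dimension $k$ and put $b=s^2m/(m-k)$. For $b<1$, [5, Lemma 2.2] bounds the probability by $b^{(m-k)/2}(m/k)^{k/2}$. For $b\ge1$ this bound is trivial. It implies (6).

Fix $T$, let $j=|T\setminus S|$, and put $v_T=Ax_{S\setminus T}+\nu$. Then $\mathcal R(T)=\operatorname{dist}(v_T,\operatorname{range}A_T)^2$. The vector $v_T$ is independent of $A_T$. By rotation invariance, the range of $A_T$ is uniform and independent of $\|A_T\|$. Also $\mathbb P(\|A_T\|^2>2)\le2e^{-0.08m}\le1.05^{-m}$ by (4). Hence each of the events
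$$\big\{\sqrt{\mathcal R(T)}<\theta_j\|v_T\|\big\},\qquad\big\{\sqrt{\mathcal R(T)}<1.05\,\theta_j\|v_T\|,\ \|A_T\|^2>2\big\}$$
has probability at most $\theta_j^{m-k}(e/d)^{k/2}$.

For (iii), condition on $V$ and take a $d\theta_j$-net of its unit sphere with at most $(3/(d\theta_j))^{k+1}$ points. Apply (6) to each point with $s=(1+d)\theta_j$.

In all three cases the failure probability for one set is at most $\theta_j^{m-4k}d^{-4k}$. Moreover,
$$(m-4k)\log(1/\theta_j)\ge jL-4kdL+5m\gamma\ge jL+5k\log(1/d).$$
So this probability is at most $e^{-jL}d^k$. By (5) there are at most $2^ke^{jL+k}$ sets for each $j$. The total failure probability is therefore at most $3(k+1)(2ed)^k\to0$.

Finally, (2) gives $\|v_T\|^2\ge(1-\Delta_0)(\sigma^2+\|x_{S\setminus T}\|^2)$. Since $\gamma\to0$ and $1.05^2>1.1$, (i) and (ii) follow. $\square$

Part (ii) is useful because of the following descent property.

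**Lemma 3.3.** *In OT or OTP, if $p\ge1$ and $\|A_{T^p}\|^2\le2$, then*
$$\|r^{p+1}\|\le\|y-Au^p_{T^{p+1}}\|\le\|r^p\|.$$

*Proof.* The first inequality follows from S2. For the second, compare $T^{p+1}$ with $T=T^p$. Since $x^p$ is supported in $T$, we have $y-Au^p_T=(\mathrm{Id}-A_TA_T^T)r^p$, and this matrix has norm at most one. $\square$

### 3.2 The first iteration

In this subsection write $u=u^0=A^Ty$. The first selection is a competition between the true support and wrong ones. On the true support, $u$ carries an error of squared norm about $d$, even without noise.

**Lemma 3.4.** *Suppose $\sigma\to0$, and let $\beta_0\to0$ be given. W.h.p., $\|(u-x)_I\|^2=(1+o(1))d$ for all $I\subseteq S$ with $|S\setminus I|\le\beta_0k$.*

*Proof.* Regard $x$ as a vector in $\mathbb R^S$. The matrix $A_S(\mathrm{Id}-xx^T)$ is independent of $y$. Hence
$$u_S=\langle Ax,y\rangle x+\frac{\|y\|}{\sqrt m}(\mathrm{Id}-xx^T)\xi$$
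for a standard Gaussian vector $\xi\in\mathbb R^S$. Since $\langle Ax,y\rangle=1+O_P(m^{-1/2})$, the vector $u_S-x$ differs from $\|y\|\xi/\sqrt m$ by $O_P(m^{-1/2})$ in norm. This is negligible against $\sqrt d$ because $k\to\infty$. W.h.p. $\|y\|=1+o(1)$, $\|\xi\|^2=(1+o(1))k$, and $\sum\xi_i^4\le4k$. By Cauchy–Schwarz, $\|\xi_{S\setminus I}\|^2\le2\sqrt{\beta_0}\,k$. $\square$

The next lemma shows that the factor $\rho^{2\beta}$ in Lemma 3.2(i) is attained with the prescribed coefficients $u_i$. Columns are chosen one at a time, as in the encoder of Venkataramanan, Sarkar and Tatikonda [14]. There the coefficients can be designed in advance. Here each is the correlation of its column with the original vector $y$. We handle this restriction by keeping a slightly rescaled residual in the ball with diameter $[0,y]$.

**Lemma 3.5.** *Let $I\subseteq S$ be deterministic, $j=k-|I|$, and $s_0=1-\|u_I\|^2/\|y\|^2$. Suppose that $I=\emptyset$, or that w.h.p.*
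$$s_0\ge L^{-2},\qquad\|A_I^TA_I-\mathrm{Id}\|\le L^{-7/20}s_0 .$$
*Then w.h.p. there is $J\subseteq\overline S$ with $|J|=j$ and*
$$\|y-Au_{I\cup J}\|^2\le(1+o(1))\,\rho^{2j/k}\big(\|y\|^2-\|u_I\|^2\big).$$

*Proof.* Condition on $A_S$ and rescale so that $\|y\|=1$. Put
$$\mu^2=1+L^{-7/20},\qquad\alpha^2=\frac{2(L-L^{2/3})}m,\qquad D=yy^T+\mu^{-1}(\mathrm{Id}-yy^T).$$
Let $G(v)=\langle v,y\rangle-\|v\|^2$. The set $\mathcal B=\{G\ge0\}$ is the ball with diameter $[0,y]$.

The initial residual $r=y-Au_I$ satisfies $\langle r,y\rangle=s_0$ and
$$\|r\|^2-s_0=\|Au_I\|^2-\|u_I\|^2\le L^{-7/20}s_0(1-s_0).$$
Thus $\|r-s_0y\|^2\le\mu^2s_0(1-s_0)$, which says that $Dr\in\mathcal B$.

We scan the columns outside $S$ in order. Accepting a column $a$ replaces $r$ by $r-ga$, where $g=\langle a,y\rangle$. We stop after $j$ acceptances.

*The acceptance rule.* Suppose that currently $v=Dr\in\mathcal B$ and $s=\langle v,y\rangle>0$. Write $v=sy+tf$, where $f\perp y$ is a unit vector and $0\le t\le\sqrt{s(1-s)}$. Define the orthonormal vectors
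$$f_1=\sqrt s\,y+\sqrt{1-s}\,f,\qquad f_2=\sqrt{1-s}\,y-\sqrt s\,f .$$
Then $v$ lies on the segment from $sy$ to $\tilde v=\sqrt s f_1$, and $G(\tilde v)=0$. With $\xi_i=\langle Da,f_i\rangle$, accept $a$ if
$$\|a\|\le1,\qquad(1+1/L)\alpha\le\xi_1\le(1+2/L)\alpha,\qquad-\sqrt s\,\alpha/L\le\xi_2\le0.\tag{7}$$
Since $g=\sqrt s\,\xi_1+\sqrt{1-s}\,\xi_2$, an accepted column satisfies
$$\alpha\sqrt s\le g\le\langle Da,\tilde v\rangle\le2\alpha\sqrt s.\tag{8}$$

*The invariant.* Because $\|Da\|\le1$, every vector $w$ satisfies
$$G(w-gDa)\ge G(w)+2g(\langle Da,w\rangle-g).$$
For $w=\tilde v$ the right side is nonnegative by (8). For $w=sy$ it equals $(1-s)(s-2g^2)$, which is nonnegative because $\alpha\to0$. By convexity, $v-gDa\in\mathcal B$. The new value of $s$ is $s-g^2$, which lies between $(1-4\alpha^2)s$ and $(1-\alpha^2)s$. In particular, $s\ge L^{-2}e^{-9dL}$ throughout the scan.

*The acceptance probability.* Conditionally on the past, $\xi=(\xi_1,\xi_2)$ has density at least $\frac m{2\pi}\exp(-m\mu^2\|\xi\|^2/2)$. The rectangle in (7) has area $\sqrt s\,\alpha^2/L^2$, and on it
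$$m\mu^2\|\xi\|^2/2\le L-L^{2/3}+O(L^{13/20}).$$
On this rectangle, the projection of $a$ onto $\operatorname{span}(y,f)$ has squared norm at most $3L/m$. The remaining component is independent of $\xi$ and has squared norm $\chi^2_{m-2}/m$.

By Stirling's formula, the $\chi^2_{m-2}$ density at $m-h$ is at least $cm^{-1/2}e^{-h^2/(2m)}$ for $0\le h\le m/2$. Integrating over $3L\le h\le3L+\sqrt m$ gives
$$\mathbb P(\chi^2_{m-2}\le m-3L)\ge ce^{-CL^2/m}.$$
Since $L^2/m\le dL\le L^{1/4}$, each column is accepted with conditional probability at least $\exp(-L+L^{2/3}/2)\ge4k/n$.

A binomial variable with parameters $n-k$ and $4k/n$ is at least $k$ w.h.p. So w.h.p. the scan accepts $j$ columns. At that point
$$\|r\|^2\le\mu^2\|v\|^2\le\mu^2s\le\mu^2e^{-j\alpha^2}s_0\le\mu^2e^{2dL^{2/3}}\rho^{2j/k}s_0 .$$
This proves the claim because $dL^{2/3}\to0$. $\square$

### 3.3 The threshold for accurate measurements

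We can now prove the main result. It includes the noiseless case $\sigma=0$.

**Theorem 3.6.** *Let $x$ be $q$-spread, let $\sigma\to0$, and fix $\varepsilon\in(0,1)$. Put $\eta=\sqrt{\sigma^2+k/m}$. There is $\zeta\to0$ such that the following hold w.h.p. for every run of OT or OTP and every $p\ge1$.*

*(i) If $\eta\le(1-\varepsilon)\rho$, then $\|x^p-x\|\le\zeta^p+\zeta\|\nu\|$.*

*(ii) If $\eta\ge(1+\varepsilon)\rho$, then $|\operatorname{supp}(x^p)\cap S|\le\zeta k$ and $\|x^p-x\|\ge1-\zeta$.*

*In both cases the residual norms are nonincreasing.*

*Proof.* Put $R=\min(\eta,\rho)\to0$ and $\ell=\log(1/R)\to\infty$.

*Step 1: the first selection.* By (2) and Lemma 3.4, $\|y-Au^0_S\|^2\le(1+o(1))\eta^2$. Lemma 3.5 with $I=\emptyset$ supplies another set with squared residual at most $(1+o(1))\rho^2$. Hence, for some $\zeta_1\to0$,
$$\|r^1\|^2\le\|y-Au^0_{T^1}\|^2\le(1+\zeta_1)R^2.$$

*Step 2: sets that fit this well.* Call a set $T$ of size $k$ *admissible* if $\mathcal R(T)\le(1+\zeta_1)R^2$. For such a set, write $\beta=\beta(T)$. Lemma 3.2(i) gives $F(T)\le2R^2$. Since $\rho\ge R$ and $x$ is $q$-spread,
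$$\beta^q\le2q\,e^{-2\ell(1-\beta)}.\tag{9}$$
If $\beta<1-\ell^{-1/2}$, the right side is at most $2qe^{-2\sqrt\ell}$. Thus every admissible set is either *near*, meaning $\beta\le\ell^{-2}$, or *far*, meaning $\beta\ge1-\ell^{-1/2}$.

For a near set, $|T\setminus S|L/m=\beta\log(1/\rho)\le1/\ell$. So Lemma 3.1 applies to all near sets with a common constant $\Delta\to0$. In particular, $\|A_T\|^2\le2$.

For a far set, $\|x_{S\cap T}\|=o(1)$ by the spread condition. Hence $F(T)\ge(1-o(1))\rho^2\ge(1-o(1))R^2$. Lemma 3.2(ii) then forces $\|A_T\|^2\le2$ as well.

Since $\mathcal R(T^p)\le\|r^p\|^2$, induction with Lemma 3.3 shows that every $T^p$ is admissible, that the residual norms are nonincreasing, and that
$$\|y-Au^p_{T^{p+1}}\|^2\le(1+\zeta_1)R^2\qquad\text{for all }p\ge0.\tag{10}$$

*Step 3: proof of (i).* A far set has $\mathcal R(T)\ge(1-o(1))\rho^2$, whereas $R\le(1-\varepsilon)\rho$. So every $T^p$ is near. Put $h_p=\|x^p-x\|$. Comparing $T^{p+1}$ with $S$ and using (2) and (3), we obtain for every $p\ge0$
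$$(1-\Delta)(\sigma^2+h_{p+1}^2)\le\|r^{p+1}\|^2\le\|y-Au^p_S\|^2\le(1+\Delta)\big(\sigma^2+\Delta^2(\sigma^2+h_p^2)\big).$$
Thus $h_{p+1}^2\le2\Delta^2h_p^2+3\Delta\sigma^2$. As $h_0=1$, it follows that $h_p^2\le(2\Delta^2)^p+4\Delta\sigma^2$. This proves (i).

*Step 4: proof of (ii).* If $T^1$ were near, (2) and Lemma 3.4 would give
$$\|y-Au^0_{T^1}\|^2\ge(1-\Delta)\big(\sigma^2+\|(u^0-x)_{S\cap T^1}\|^2\big)\ge(1-o(1))\eta^2 .$$
This contradicts (10), so $T^1$ is far.

Suppose that $T^p$ is far and $T^{p+1}$ is near. The set $I=(S\cap T^{p+1})\setminus T^p$ contains all but $o(k)$ indices of $S$, so $\|x_I\|=1-o(1)$. Since $x^p$ vanishes on $I$,
$$\|u^p_I\|=\|A_I^Tr^p\|\le2\|r^p\|=o(1).$$
By (2), $\|y-Au^p_{T^{p+1}}\|\ge1-o(1)$, which again contradicts (10). Therefore every $T^p$ is far, and $\|x^p-x\|\ge\|x_{S\setminus T^p}\|\ge1-o(1)$. $\square$

**Corollary 3.7.** *Let $x$ be $q$-spread and $\sigma\to0$. Put*
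$$\Lambda=\min\{\sigma^{-2},L\},\qquad m_*=\frac{2kL}{\log\Lambda},$$
*with $\Lambda=L$ if $\sigma=0$. Conclusion (i) of Theorem 3.6 holds if $m\ge(1+\varepsilon)m_*$, and conclusion (ii) holds if $m\le(1-\varepsilon)m_*$. In particular, the threshold for exact recovery from noiseless measurements is $2k\log(n/k)/\log\log(n/k)$.*

*Proof.* We have $\rho^2=\Lambda^{-m_*/m}$ and $\Lambda\to\infty$. In the first case $d\le(\log\Lambda)/(2L)$, so $\eta^2\le(1+\log\Lambda)/\Lambda$ and $\eta/\rho\to0$. In the second case $d\ge1/L$, so $\eta^2\ge1/\Lambda$ and $\eta/\rho\to\infty$. $\square$

### 3.4 The threshold at a fixed noise level

At a fixed noise level the term $k/m$ is negligible, and no condition on the entries of $x$ is needed.

**Theorem 3.8.** *Let $x$ be any $k$-sparse unit vector, and let $\sigma$ tend to a positive finite limit. Let $E_j$ be the sum of the $j$ smallest numbers $x_i^2$, $i\in S$, and put*
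$$\Phi=\min_{0\le j\le k}\rho^{2j/k}(\sigma^2+E_j).$$
*W.h.p., every run of OT or OTP satisfies, for all $p\ge1$,*
$$(1-o(1))\Phi\le\min_{\|z\|_0\le k}\|y-Az\|^2\le\|r^{p+1}\|^2\le\|r^p\|^2\le(1+o(1))\Phi .$$

*Proof.* Since $\Phi=\min_TF(T)$, the first inequality is Lemma 3.2(i).

Let $j$ attain the minimum in $\Phi$, and let $I\subseteq S$ index the $k-j$ largest magnitudes of $x$. By (2) and (3) with $z=0$,
$$\|y\|^2=1+\sigma^2+o(1),\qquad\|y\|^2-\|u^0_I\|^2=\sigma^2+E_j+o(1).$$
So $s_0$ is bounded away from zero, while $\Delta_0=O(L^{-3/8})$. Lemma 3.5 applies and gives $\|r^1\|^2\le(1+o(1))\Phi$.

Whenever $\|r^p\|^2<1.1\,\Phi$, Lemma 3.2(ii) gives $\|A_{T^p}\|^2\le2$. Lemma 3.3 completes the induction. $\square$

**Corollary 3.9.** *In Theorem 3.8, let $x$ be flat and put $m_*=2kL/\log(1+\sigma^{-2})$. W.h.p., uniformly over all runs and all $p\ge1$:*

*(i) if $m\ge(1+\varepsilon)m_*$, then $\|x^p-x\|=o(1)$;*

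*(ii) if $m\le(1-\varepsilon)m_*$, then $|\operatorname{supp}(x^p)\cap S|=o(k)$.*

*Proof.* Here $F(T)=f(\beta(T))$ with $f(\beta)=\rho^{2\beta}(\sigma^2+\beta)$. This function is log-concave. For $\beta=\beta(T^p)$, Theorem 3.8 and Lemma 3.2(i) therefore give
$$f(0)^{1-\beta}f(1)^\beta\le f(\beta)\le(1+o(1))\min\{f(0),f(1)\}.$$
The number $\log(f(1)/f(0))=(1-m_*/m)\log(1+\sigma^{-2})$ is bounded away from zero. Hence $\beta=o(1)$ in case (i), and $\beta=1-o(1)$ in case (ii). In case (i) we also have $dL=O(1)$, so (2) yields $\sigma^2+\|x^p-x\|^2\le(1+o(1))\sigma^2$. $\square$

Consider a nonnegative flat signal with uniformly random support, measured with white Gaussian noise. No estimator has vanishing mean squared error when $m\le(1-\varepsilon)2kL/\log(1+\sigma^{-2})$; see [1] and [13, Section 1.2]. Corollaries 3.7 and 3.9 show that OT and OTP reach this limit for signal-to-noise ratios $\sigma^{-2}$ from a constant up to $L$. Reducing the noise further does not lower their threshold.

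### 3.5 Signals that are not spread

Some condition on the signal is necessary in Theorem 3.6.

**Proposition 3.10.** *Suppose $\nu=0$, $k\ge L^2$ and $m=o(kL)$. Let $x_1=\sqrt{1-d}$ and $x_2=\dots=x_k=\sqrt{d/(k-1)}$. W.h.p., every iterate of every run of OT or OTP has only $o(k)$ nonzero entries in $S$.*

*Proof.* We follow the proof of Theorem 3.6(ii), now with $R^2=\rho^2d$ and $\ell=\log(1/\rho)\to\infty$.

Take $I=\{1\}$ in Lemma 3.5. Both $s_0-d$ and $\|a_1\|^2-1$ are $O_P(m^{-1/2})$, and $m^{-1/2}\le dL^{-1/2}$. So the lemma applies. Since $\rho^{2/k}\to1$, it gives Step 1.

If $1\notin T$, then $F(T)\ge\rho^2(1-d)$, so $T$ is not admissible. If $1\in T$, then $F(T)\ge\rho^{2\beta}\beta d$. Hence admissible sets satisfy (9) with $q=1$, and far sets satisfy $F(T)\ge(1-o(1))R^2$. Step 2 and (10) follow as before.

If $T^1$ were near, Lemma 3.4 and (2) would make the left side of (10) at least $(1-o(1))d$. The same bound holds at a move from a far set to a near set, because the set $I$ of Step 4 then has $\|x_I\|^2\ge(1-o(1))d$ and $\|u^p_I\|\le2\|r^p\|=o(\sqrt d)$. Both are impossible, since $R^2=o(d)$. $\square$

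In this example the selection fills almost all of its $k$ places with wrong columns. We prevent this with a multiplicative penalty, of the kind used in model selection with unknown variance [3].

**Penalized OT and OTP.** Replace S1 by the choice of $T^{p+1}$ minimizing
$$e^{\lambda|T|}\,\|y-Au^p_T\|\quad\text{over }|T|\le k,\qquad\text{where }\lambda=\frac Lm\Big(1+\frac1{\log L}\Big).$$
This requires one optimal thresholding for each support size.

**Theorem 3.11.** *Let $m\ge(2+\varepsilon)kL/\log L$, and fix $S$ and $\nu$. There is $\zeta\to0$ such that w.h.p. the following holds simultaneously for all $x$ supported in $S$ and all starting points. Every sequence generated by penalized OT or OTP satisfies*
$$\|x^p-x\|\le\zeta^{p-1}\|x^1-x\|+\sqrt L\,\|\nu\|\qquad(p\ge1).$$

*Proof.* We use only Lemmas 3.1 and 3.2(iii), whose events do not depend on the entries of $x$. The hypothesis gives
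$$\gamma\le(\log L)^2/L,\qquad1/\rho\le L^{1/(2+\varepsilon)},\qquad e^{\lambda k}\le2/\rho .$$

Let $T=T^{p+1}$, $j=|T\setminus S|$, and $v=y-Au^p_{T\cap S}\in V$. Lemma 3.2(iii) and comparison with $T\cap S$ give
$$e^{\lambda j}\theta_j\|v\|\le e^{\lambda j}\|y-Au^p_T\|\le\|v\| .$$
If $v\ne0$, it follows that $jL/m\le6\gamma\log L$. If $v=0$, then $Au^p_{T\setminus S}=0$, and hence $u^p_{T\setminus S}=0$ because almost surely any $k$ columns are independent. In both cases (2) and (3) apply to $x^{p+1}$ with the constant $\Delta=C(\log L)^{3/2}/\sqrt L$.

Put $H_p=(\sigma^2+\|x^p-x\|^2)^{1/2}$. For $p\ge1$, comparison with $S$ gives
$$H_{p+1}\le2\|r^{p+1}\|\le2e^{\lambda k}\|y-Au^p_S\|\le\frac8\rho(\sigma+\Delta H_p).$$
Here $\zeta=8\Delta/\rho\to0$. Iterating, we get $H_p\le\zeta^{p-1}\|x^1-x\|+17\sigma/\rho$, and $17/\rho\le\sqrt L$. $\square$

## 4. Sharp threshold for ROT$\omega$ and ROTP$\omega$

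The guarantees in [16, 17, 18] hold for every choice of minimizers in the compressions. We first show that no guarantee of this kind is possible below $2kL$, whatever the signal. The reason is that fractional weights can average many wrong columns into an exact fit.

**Theorem 4.1.** *Fix $\omega\ge1$ and $\varepsilon\in(0,1)$, and let $m\le(2-\varepsilon)kL$. For any $x$ and $\nu$, w.h.p. each of ROT$\omega$ and ROTP$\omega$ has a run with $\operatorname{supp}(x^p)\cap S=\emptyset$ for all $p$.*

*Proof.* Condition on $y$ and rescale so that $\|y\|=1$. For $i\notin S$, write $a_i=g_iy+b_i$ with $b_i\perp y$. All the $g_i$ and $b_i$ are independent. Note that $d\ge1/(2L)$, and put
$$\kappa=1+\varepsilon/2,\qquad N=\lceil kL^3\rceil,\qquad\tau=L^{-1/8},\qquad\delta=L^{-1/3}.$$

*Step 1: three sets of columns.* The variable $\sqrt k\,g_i$ is $N(0,d)$. It falls in each of the intervals
$$[\sqrt\kappa,\sqrt\kappa+1/L],\qquad[0,1/L],\qquad[\tau,\tau+1/L]$$
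with probability at least $cL^{-1}e^{-(1-\varepsilon^2/4)L}$. W.h.p. we can therefore select, using only the $g_i$, sets $P,Q,U\subseteq\overline S$ of sizes $N,N,k$ corresponding to these three intervals.

Let $\Omega=P\cup Q\cup U$ and $B=[b_i]_{i\in\Omega}$. The matrix $B$ is still Gaussian. W.h.p., each submatrix of $2k$ columns has Gram matrix within $\delta$ of the identity, and
$$\|B\|\le2\sqrt{\frac Nm},\qquad\Big\|\sum_{i\in P}b_i\Big\|\le2\sqrt N,\qquad\sum_{i\in P}|\langle b_i,v\rangle|\ge\frac{N\|v\|}{2\sqrt m}\quad(v\perp y).\tag{11}$$
The bounds on the Gram matrices and on $\|B\|$ follow from (4), since there are $e^{O(k\log L)}$ submatrices and $\sqrt{d\log L}=o(\delta)$. The bound on $\sum b_i$ concerns a single Gaussian vector. In the last bound, the mean for a unit vector is $\sqrt{2/\pi}\,N/\sqrt m$. Symmetrization and contraction bound the expected maximal deviation by $4\sqrt N=o(N/\sqrt m)$.

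In particular, $(1-\delta)\|z\|^2\le\|Az\|^2\le C\|z\|^2$ for every $k$-sparse $z$ supported in $\Omega$.

It suffices to prove the following claim, which applies to $x^0=0$. *If $z$ is $k$-sparse, is supported in $\Omega$, and has $\|z\|\le2\tau$, then one iteration from $z$ can produce a vector with the same three properties.*

For such a $z$, the gradient step $u$ satisfies
$$u_\Omega=sg_\Omega+\phi,\qquad s=1-\langle g,z\rangle=1+O(\tau),\qquad\phi=(\mathrm{Id}-B^TB)z .$$
We have $\|\phi\|\le C\tau\sqrt{N/m}$, and any $k$ entries of $\phi$ have norm at most $2\delta\tau$.

*Step 2: an exact fit in the first compression.* Put $c_1=(1-1/\kappa)/2$. For $\xi\in[-c_1,c_1]^P$, define $w(\xi)\in\mathcal P$ as follows. Set $w_i=(k/N)(1/\kappa+\xi_i)$ on $P$, set $w_i=1/L$ on $U$, and set $w_i=0$ outside $\Omega$. Divide the remaining weight equally over $Q$. All weights on $P\cup Q$ lie in $[0,k/N]$.

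The vectors $A(u\otimes w(\xi))$ form a compact convex set. We show that it contains $y$.

Let $v$ be a unit vector, and put $t=\langle v,y\rangle$, $\Gamma=|t|+\sqrt d$, and $\psi_i=\langle a_i,v\rangle=tg_i+\langle b_i,v\rangle$. By (11), uniformly in $v$,
$$\|\psi_{P\cup Q}\|\le C\sqrt{\frac Nk}\,\Gamma,\qquad\frac{\sqrt k}N\sum_{i\in P}\psi_i=\sqrt\kappa\,t+o(\Gamma),\qquad\frac{\sqrt k}N\sum_{i\in P}|\psi_i|\ge\frac\Gamma{10}.$$
When $|t|\ge\sqrt d/8$, the third estimate follows from the second. Otherwise it follows from the lower bound $\frac12\sqrt{d(1-t^2)}-2|t|$ supplied by (11).

Consider the sum $\langle v,A(u\otimes w)\rangle=\sum_iw_iu_i\psi_i$. The set $U$ contributes $O(1/L)=o(\Gamma)$. On $P\cup Q$, the vector $u$ is within $\sqrt{N/m}$ in norm of the vector equal to $s\sqrt{\kappa/k}$ on $P$ and to zero on $Q$. Replacing $u$ by that vector changes the sum by at most $C\sqrt d\,\Gamma=o(\Gamma)$. With $\xi_i=c_1\operatorname{sign}\psi_i$ we obtain
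$$\langle v,A(u\otimes w(\xi))\rangle\ge st+\frac{s\sqrt\kappa\,c_1}{10}\Gamma-o(\Gamma)\ge t .$$
So no hyperplane strictly separates $y$ from the convex set. Hence some $w(\xi)$ has zero residual, and we choose it as $w^{(1)}$.

*Step 3: the remaining compressions.* Choose their minimizers arbitrarily. Any $k$ entries of $\vartheta^1_{P\cup Q}$ have norm at most $CL^{-3}$, and compressions do not increase magnitudes. Since $\mathcal P$ is the convex hull of indicators of sets of size $k$, we get $\|A\vartheta^l_{P\cup Q}\|\le CL^{-3}$ for $l\ge2$. Comparing each later compression with the indicator of $U$ gives
$$\|y-A\vartheta^\omega_U\|\le\|y-A\vartheta^1_U\|+C\omega L^{-3}.$$
For $l\ge1$ we have $\|y-A\vartheta^l_U\|^2=1-2\langle g,\vartheta^l_U\rangle+O(\tau^2/L^2)$. Write $\vartheta^\omega=\vartheta^1\otimes\bar w$ with $\bar w\in[0,1]^n$. It follows that
$$\frac1L\sum_{i\in U}(1-\bar w_i)(sg_i^2+g_i\phi_i)\le\frac{C\tau^2}{L^2}.$$
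On $U$ we have $g_i^2\ge\tau^2/k$ and $\sum_U|g_i\phi_i|\le C\delta\tau^2$. Therefore $\sum_U(1-\bar w_i)\le C\delta k$.

Call an index *large* if $|\vartheta^\omega_i|\ge\tau/(4L\sqrt k)$. An index of $U$ is large whenever $\bar w_i\ge1/2$ and $|\phi_i|\le\tau/(4\sqrt k)$. So all but $C\delta k$ indices of $U$ are large. By the bound on any $k$ entries, at most $\delta k$ indices of $P\cup Q$ are large. The set $T=\operatorname{supp}(x^\#)\subseteq\Omega$ either consists of large indices or contains all of them. In both cases $|T\setminus U|\le C\delta k$.

For ROT$\omega$, the next iterate has norm at most $C/L\le2\tau$. For ROTP$\omega$, it is $(A_T^TA_T)^{-1}g_T$, where
$$\|g_T\|^2\le(\tau+1/L)^2+C\delta=(1+o(1))\tau^2.$$
Its norm is therefore also at most $2\tau$. This proves the claim. $\square$

The constant $2$ cannot be increased. The proof below uses the comparison of successive compressions from [18], restricted to supports close to $S$.

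**Theorem 4.2.** *Fix $\omega\ge1$. Let $x$ be flat, $\nu=0$, and $m\ge(2+\varepsilon)kL$. There is $\zeta\to0$ such that w.h.p. every run of ROT$\omega$ or ROTP$\omega$ satisfies $\|x^p-x\|\le\zeta^p$ for all $p$.*

*Proof.* Put $h_p=\|x^p-x\|$. In the iteration starting from $x^p$, let
$$W_p=\sum_{i\notin S}w^{(1)}_i=\sum_{i\in S}(1-w^{(1)}_i).$$
Since $x$ is flat, a $k$-sparse vector $z$ has at most $k\|z-x\|^2$ nonzero entries outside $S$.

*Step 1: a conditional contraction.* Suppose that $h_p\le1$. Suppose also that $W_p$ and $|\operatorname{supp}(x^p)\setminus S|$ are at most a given integer $j=o(k)$. Then $\Delta=\Delta_{2j}\to0$, because $dL\le1/2$.

For $l\ge1$, the vector $\vartheta^l_{\overline S}$ is a convex combination of vectors $u^p_J$ with $J\subseteq\overline S$ and $|J|\le j$. Lemma 3.1 gives
$$\|u^p_S-x\|\le\Delta h_p,\qquad\|\vartheta^l_{\overline S}\|\le\Delta h_p,\qquad\|A\vartheta^l_{\overline S}\|\le2\Delta h_p .$$
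Comparison with the indicator of $S$ then yields $\|y-A\vartheta^l_S\|\le\|y-A\vartheta^{l-1}_S\|+2\Delta h_p$. Summing over $l$ and using (2), we obtain
$$\|x^\#-x\|\le2\|\vartheta^\omega-x\|\le C\omega\Delta h_p .$$
Thus $x^\#$ has $o(k)$ nonzero entries outside $S$. By (2), the pursuit step at most doubles its error. Hence $h_{p+1}\le C\omega\Delta h_p$.

*Step 2: the first iteration.* Write $u=u^0$ and $c_2=1/(1+\varepsilon/4)<1$. Given $y$, the entries $u_i$ outside $S$ are $N(0,\|y\|^2/m)$. When $\|y\|=1+o(1)$,
$$\mathbb E\Big[\sum_{i\notin S}(u_i^2-c_2/k)_+\,\Big|\,y\Big]\le\frac{Cn}m\exp\Big(-\frac{c_2m}{2k\|y\|^2}\Big)\le Cd .$$
So this sum is $o(1)$ w.h.p. Also $\|y-A\vartheta^1\|\le\|y-Au_S\|=o(1)$. Taking the inner product with $y$ gives
$$1-o(1)\le\sum_iw^{(1)}_iu_i^2\le1-\frac{W_0}k+c_2\frac{W_0}k+o(1).$$
Hence $W_0=o(k)$, and Step 1 gives $h_1\le\zeta_1$ for some $\zeta_1\to0$.

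*Step 3: later iterations.* Suppose $h_p\le\zeta_1$. Since $\Delta_{2k}=O(1)$, (3) shows that any $k$ entries of $u^p-x$ have norm at most $Ch_p$. Convexity gives $\|A\vartheta^1_{\overline S}\|\le Ch_p$, and comparison with $S$ gives $\|y-A\vartheta^1\|\le Ch_p$. By (2), $\|x-\vartheta^1_S\|\le Ch_p$. Therefore
$$W_p/k\le\|x-x\otimes w^{(1)}\|\le Ch_p .$$
Step 1 now applies with $j=\lceil C\zeta_1k\rceil$, which does not depend on $p$. The theorem follows by induction. $\square$

## 5. Comparison with previous methods

### 5.1 Hard thresholding and $\ell_1$-minimization

The oscillation that motivated optimal thresholding can be proved in a range where OT converges monotonically. IHT with the same unit step is $x^{p+1}=\mathcal H_k(u^p)$. The argument uses the energy function familiar from synchronous threshold networks [11].

**Proposition 5.1.** *If $m\le(1-\varepsilon)kL$, then w.h.p. every run of IHT satisfies $\langle r^p,r^{p+1}\rangle\le-\varepsilon\|y\|^2$ for all $p$. In particular, no run converges.*

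*Proof.* The function $\Psi(z,z')=\frac12\|z-z'\|^2+\langle y-Az,y-Az'\rangle$ is symmetric. The iterate $x^{p+1}$ minimizes $\Psi(x^p,\cdot)$ over $k$-sparse vectors. Hence $\Psi(x^p,x^{p+1})$ is nonincreasing in $p$, and
$$\langle r^p,r^{p+1}\rangle\le\Psi(0,x^1)=\|y\|^2-\tfrac12\|\mathcal H_k(A^Ty)\|^2 .$$
By the Gaussian tail estimate, w.h.p. at least $k$ indices outside $S$ have $\langle a_i,y\rangle^2\ge2(L-2\log L)\|y\|^2/m$. So the right side is at most $(1-(1-o(1))dL)\|y\|^2\le-\varepsilon\|y\|^2$. $\square$

The table collects the results for noiseless recovery of a fixed signal, up to factors $1+o(1)$.

| Method | Measurements | Statement |
|---|---|---|
| IHT with unit step | $kL$ | necessary for every signal |
| $\ell_1$-minimization [2, 7] | $2kL$ | sharp for signals with $k$ nonzero entries |
| ROT$\omega$, ROTP$\omega$ (all runs) | $2kL$ | necessary for every signal, sharp for flat signals |
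| OT, OTP | $2kL/\log L$ | sharp for spread signals |
| Penalized OT, OTP | $2kL/\log L$ | sufficient for every signal |

### 5.2 Advantages and limitations

Exact optimal thresholding saves a factor $\log\log(n/k)$ over its relaxations and over $\ell_1$-minimization. Its binary subproblem is NP-hard in general, and we do not claim a polynomial-time algorithm below $2kL$. With unlimited computation and no noise, solving (1) directly needs only $k+1$ measurements for a fixed signal. Theorem 3.6(ii) shows that OT needs far more, because the gradient step introduces its own error of squared norm $k/m$.

Theorem 4.1 concerns guarantees that cover all minimizers. It does not exclude success under a particular rule for choosing among them. Our results also assume a unit step, the normalization in Assumption 2.1, and $n/k\to\infty$. They do not predict the finite-size experiments of [18].

## 6. Conclusions

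For Gaussian matrices and spread signals, the success of OT and OTP at high signal-to-noise ratio is decided by comparing $\sigma^2+k/m$ with $(k/n)^{2k/m}$. Without noise, this gives the threshold $2k\log(n/k)/\log\log(n/k)$, which is out of reach of RIP arguments. For flat signals, the algorithms are information-theoretically optimal up to signal-to-noise ratio $\log(n/k)$. Guaranteed recovery by the convex relaxations requires $2k\log(n/k)$ measurements for any fixed number of compressions. Whether the same thresholds hold for Bernoulli matrices, and what replaces them when $k/n$ stays bounded away from zero, remain open.
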